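\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\F{\mathcal{F}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\eop{\hbox{}\nobreak\hfill\vrule width 2mm height 1.8mm depth 0mm\par\goodbreak\smallskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Doubling strategies and an integral test for optimal relaxed-singular controls under transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
An investor holds a measure-valued bond portfolio and a stock, pays proportional transaction costs and has no solvency constraint. The terminal debt is penalized by a continuous function $f$ increasing from $0$ to $1$. We show that if $\int_1^\infty(1-f(v))v^{-1}\d v$ converges, then no optimal control exists from a large initial debt. This holds for random coefficients with bounded volatilities, a nondegenerate relative price and drifts of linear growth, as in the Ho--Lee and Hull--White models with bounded market price of risk. When the relative price is an uncontrolled geometric Brownian motion, the test is exact: a weak optimal control of finite variation exists from every position if and only if the integral diverges. In that case we also find the largest probability of clearing a debt with unlimited credit, and show that a credit line $L$ lowers it by an amount of exact order $1/\log L$.
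\end{abstract}

\section{Introduction}
This paper asks whether transaction costs alone are enough to give a bounded investment problem an optimal control. The question comes from the example behind the mixed relaxed-singular maximum principle of Andersson \cite{A}. An investor keeps an amount $x_t$ in bonds, spread over maturities by a measure-valued process $\mu_t$ as in \cite{AD}, and an amount $y_t$ in a stock. A nondecreasing process $\xi=(\xi^x,\xi^y)$ records the transfers between the two:
\begin{subequations}\label{state}
\begin{align}
\d x_t&=x_t\big(\phi_t(\mu_t)\d t+\psi_t(\mu_t)\d B_t\big)+(1-K_1)\d\xi^x_t-\d\xi^y_t,\\
\d y_t&=y_t\big(\lambda_t\d t+\rho_t\d B_t\big)-\d\xi^x_t+(1-K_2)\d\xi^y_t.
\end{align}
\end{subequations}
The coefficient $\phi$ contains the short rate, so it is random and unbounded.

\medskip\noindent The example combines three unusual features. The terminal cost is bounded, the cost functional does not charge for $\xi$, and the position need not stay solvent. The existence theorem of \cite{A} is stated for positive coefficients in front of $\d\xi$, which excludes (\ref{state}), and in the example an optimal control is assumed to be given. Without friction such a problem degenerates, because a doubling strategy clears any debt \cite{Du,HK}. With friction, doubling fails with positive probability. The investor must then weigh a better chance of solvency against a larger debt in case of failure.

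\medskip\noindent Let the terminal cost be a function $f$ of the debt, increasing from $0$ to $1$. We show that the outcome is governed by
\begin{align}
I(f)=\int_1^\infty\frac{1-f(v)}{v}\,\d v.\label{I}
\end{align}
There are two main results. Theorem \ref{nonexistence} allows relaxed controls and random coefficients, subject to the growth and nondegeneracy conditions (A.1)--(A.2) below. It states that if $I(f)<\infty$, then no optimal control exists from a large initial debt. Theorem \ref{existence} is the converse when the price of the stock in units of the bond is an uncontrolled geometric Brownian motion: if $I(f)=\infty$, then every initial position admits an optimal control, in the weak formulation and with $\xi_T$ finite almost surely. For $1-f(v)\sim(\log v)^{-p}$, existence from every position thus holds in that case exactly when $p\le1$. The same estimates give the value of a credit line (Theorem \ref{credit}).

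\medskip\noindent The following heuristic explains (\ref{I}). Suppose that the investor multiplies the position by a constant after successive adverse price moves of sizes $\eps_1,\eps_2,\dots$. Compared with infinitely fast doubling, step $n$ loses a probability of success of order $\eps_n^2$. In return it gives a chance of order $\eps_n$ of ending with a debt of about $e^n$, which saves $1-f(e^n)$. The best $\eps_n$ should therefore be of order $1-f(e^n)$. If $I(f)<\infty$, a finite price move then leads to an infinite position.

\medskip\noindent In the general existence theory for singular controls \cite{HS}, compactness comes from a positive charge on $\xi$. In portfolio problems it usually comes from a solvency constraint \cite{DN,SS}, or from a concave utility on the real line \cite{CS}. The closest results for nonconcave criteria also impose solvency. Chau and R\'asonyi \cite{CR} prove existence of randomized optimal strategies in conic models. Qian and Yang \cite{QY} characterize the value function and its behaviour near maturity, in particular for the goal-reaching problem of Browne \cite{Br}. For frictionless markets in discrete time, R\'asonyi \cite{R} proves existence for utilities that are bounded above and tend to $-\infty$, and gives a one-period counterexample with a bounded utility. Thresholds for existence in frictionless continuous time, in terms of probability distortions, are found in \cite{RR}. We know of no earlier criterion for bounded costs with unlimited credit under transaction costs.

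\medskip\noindent Two of our tools are classical. One is to value a position at a price inside the bid-ask spread \cite{JK}. The other is that a price which stays nearly constant with positive probability prevents sure gains \cite{LS,G}. We need the second in a quantitative form.

\medskip\noindent Section \ref{formulation} sets up the problem. Non-existence is proved in Section \ref{secnon} and existence in Section \ref{secex}. Section \ref{example} returns to the bond market and treats credit lines.

\section{Formulation of the problem}\label{formulation}
Fix $T>0$, a compact metric space $U$, and $K_1,K_2\in[0,1)$, not both zero. Put
\begin{align*}
a=1-K_1,\qquad b=\frac1{1-K_2},\qquad \gamma=\log\frac ba>0.
\end{align*}
The debt left after closing the stock position is
\begin{align*}
D_0(x,y)=\max\{0,-x-ay,-x-by\},
\end{align*}
and $\mathcal K=\{D_0=0\}$ is the solvency cone. The coefficients $\phi_t(u),\lambda_t\in\mathbb R$ and $\psi_t(u),\rho_t\in\mathbb R^d$ are given progressively measurable functionals of a $d$-dimensional Brownian motion $B$, continuous in $u$. We write $\varphi(q)=\int_U\varphi(u)q(\d u)$ for $q\in\mathcal P(U)$, and $|B|^*_t=\sup_{r\le t}|B_r|$.

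\begin{definition}
A control consists of a filtered probability space satisfying the usual conditions, an $\F_t$-Brownian motion $B$, a progressively measurable $\mathcal P(U)$-valued process $\mu$, and an adapted, nondecreasing, right continuous process $\xi$ with $\xi_{0-}=0$ and $|\xi_T|<\infty$ a.s. Its state is the solution of \textnormal{(\ref{state})} from a given position at time $0-$.
\end{definition}

\noindent We call $\xi$ the strategy. The cost to be minimized is
\begin{align}
J=\E\left(\int_0^Th(t,\mu_t)\d t+g_T\right),\qquad g_T=f\big(D(x_T,y_T)\big),\label{cost}
\end{align}
where $h$ is continuous. In the following assumptions $C_0$ is a constant.
\begin{itemize}
\item[(A.1)] $|\psi_t(u)|+|\rho_t|\le C_0$ and $|\phi_t(u)|+|\lambda_t|\le C_0(1+|B|_t^*)$.
\item[(A.2)] $|\rho_t-\psi_t(q)|\ge1/C_0$ for all $q\in\mathcal P(U)$.
\item[(A.3)] $f$ is continuous and nondecreasing, with $f(0)=0$ and $f(\infty)=1$. The function $D$ is continuous, $D_0/C_0\le D\le C_0D_0$, and $D(z+z')\le D(z)$ for $z'\in\mathcal K$.
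\end{itemize}
These are in force throughout. One may take for $D$ either $D_0$ or the Euclidean distance to $\mathcal K$.

\begin{remark}\label{classes}
In \cite{A}, $\xi$ is left continuous and $\xi_T$ has all moments. For a fixed probability space and $\mu$, this gives the same infimum. Indeed, a trade moves the position by an element of $-\mathcal K$, so a trade at time $T$ never helps, and truncating $\xi$ at $n$ changes $J$ by at most $\P(|\xi_T|>n)$.
\end{remark}

\noindent Let $N$ and $S$ solve the two equations (\ref{state}) with $\xi=0$ and initial value $1$. Put $P=S/N$, $R=\log P$, $X=x/N$ and $Y=y/S$. Then
\begin{align}
\d Y&=\d Y^\uparrow-\d Y^\downarrow,&\d X&=aP\,\d Y^\downarrow-bP\,\d Y^\uparrow,&\d R&=m_t\d t+s_t\d B,\label{units}
\end{align}
where $\d Y^\uparrow=\d\xi^y/(bS)$, $\d Y^\downarrow=\d\xi^x/S$ and
\begin{align*}
s_t=\rho_t-\psi_t(\mu_t),\qquad m_t=\lambda_t-\phi_t(\mu_t)-\tfrac12|\rho_t|^2+\tfrac12|\psi_t(\mu_t)|^2.
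\end{align*}
We call $[aP_t,bP_t]$ the spread. By (\ref{units}),
\begin{align}
\text{trading cannot decrease $-(X+\pi Y)$ while $\pi$ lies in the spread.}\label{fact}
\end{align}
The signed debt in units of the bond portfolio, and its maximum, are
\begin{align*}
\Delta_t=\max_{\pi\in[aP_t,bP_t]}-(X_t+\pi Y_t),\qquad\Delta^*=\sup_{t\le T}\Delta_t<\infty.
\end{align*}
Thus $D_0(x_t,y_t)=N_t\Delta_t^+$. Put $\omega(v)=1-f(\sqrt v)+v^{-1/2}$ and $\Xi=1+C_0/N_T$. Distinguishing whether or not $N_T/C_0\ge v^{-1/2}$, we get
\begin{align}
1-g_T\le\Xi\,\omega(v)\quad\text{on }\{\Delta_T\ge v\},\qquad v>0.\label{tail}
\end{align}
By (A.1), $\E\,\Xi$ is bounded uniformly over all controls.

\medskip\noindent Stopping times take values in $[0,T]\cup\{\infty\}$. For localization we use
\begin{align*}
M_t=\Big(B_t,\int_0^t\psi_r(\mu_r)\d B_r\Big),\qquad\theta_k=\inf\{t\le T:|M_t|\ge k\}.
\end{align*}
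Then $\P(\theta_k<\infty)\to0$ uniformly over all controls, and up to $\theta_k$ both $|m|$ and $|\log N|$ are bounded in terms of $k$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on $k$, but never on the control.

\section{Non-existence of an optimal control}\label{secnon}
We compare a given strategy with one that takes the same side of the market but doubles arbitrarily fast. The main step, Lemma \ref{miss}, bounds from below the probability that the second succeeds while the first fails.

\subsection{Preliminary results}
\begin{lem}\label{estimates}
Fix $k\ge1$. Let $\sigma$ be a stopping time, $\iota$ an $\F_\sigma$-measurable sign, $V_t=\iota(R_t-R_\sigma)$ and $0<\delta\le1$. On $\{\sigma\le T\wedge\theta_k\}$,
\begin{align}
&\P\big(V\text{ hits }\gamma/2\text{ before }-\delta\text{ and by time }T\wedge\theta_k\,\big|\,\F_\sigma\big)\le C\delta,\label{up}\\
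&\P\big(-\gamma/2\le V\le\delta\text{ on }[\sigma,T],\ |\log N_T|\le C\,\big|\,\F_\sigma\big)\ge c\delta.\label{low}
\end{align}
Moreover, $\P(R_T>\gamma)\ge c_0$ for a constant $c_0>0$ depending only on the model.
\end{lem}
\noindent\textbf{Proof.}
For large $\beta$, the process $1-e^{-\beta(V+\delta)}$ is a supermartingale up to $\theta_k$. Optional stopping gives (\ref{up}).

\medskip\noindent Next we show that for $\eps>0$ and a stopping time $\sigma'$, on $\{\sigma'\le T\wedge\theta_{k+1}\}$,
\begin{align}
\P\big(|R-R_{\sigma'}|\le\eps\text{ on }[\sigma',T],\ |\log N_T|\le C_\eps\,\big|\,\F_{\sigma'}\big)\ge c_\eps.\label{sticky}
\end{align}
All estimates here are conditional on $\F_{\sigma'}$. Put $\tilde V=R-R_{\sigma'}$. Let $\Q$ be the measure under which $B$ has the bounded drift $-s(m+A\,\mathrm{sgn}\,\tilde V)/|s|^2$ on $[\sigma',T\wedge\theta_l]$, where $A$ and $l$ are to be chosen. On this interval $\tilde V$ has $\Q$-drift $-A\,\mathrm{sgn}\,\tilde V$. It\^o's formula for $\tilde V^2$ gives $\E_\Q\int|\tilde V|\d t\le C/A$. The formula for $|\tilde V|^3$ then gives $\Q(\sup|\tilde V|\ge\eps)\le C/(A\eps^3)$, with $C$ independent of $l$. Choose $A$ so that this is at most $1/4$.

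By (A.1), (A.2) and Gronwall's inequality, $\E_\Q|M|^*_{T\wedge\theta_l}$ is bounded independently of $l$. Choose $l$ with $\Q(\theta_l<\infty)\le1/4$. The event in (\ref{sticky}) now has $\Q$-probability at least $1/2$. The density has a bounded second moment, so (\ref{sticky}) follows from the Cauchy--Schwarz inequality. The same argument, giving $R$ a large constant drift from time $0$, proves $\P(R_T>\gamma)\ge c_0$.

\medskip\noindent For (\ref{low}), take $\beta$ so large that
\begin{align*}
e^{\beta(\delta-V_t)}-1-|M_t-M_\sigma|^2
\end{align*}
has nonnegative drift while $V\le\delta$ and $|M-M_\sigma|\le1$. Take $\eps\le\min\{1,\gamma/6\}$ with $e^{3\beta\eps}\le2$. Replacing $\delta$ by $\eps\delta$, we may assume $\delta\le\eps$. Let $\sigma'$ be the first time that $V$ leaves $(-2\eps,\delta)$ or $|M-M_\sigma|=1$, or $T$ if there is none. The submartingale starts above $\beta\delta$. At $\sigma'$ it is at most $1$, and it is nonpositive unless $V_{\sigma'}<\delta$ and $|M_{\sigma'}-M_\sigma|<1$. The latter event therefore has conditional probability at least $\beta\delta$. On it, either $\sigma'=T$ or $V_{\sigma'}=-2\eps$, and (\ref{sticky}) completes the proof.
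\eop

\medskip\noindent A strategy is \emph{simple} if it trades only on a finite deterministic grid and never buys and sells at once.

\begin{lem}\label{simple}
For every control there are simple strategies $\xi^j$, on the same space and with the same $\mu$, such that a.s.
\begin{align*}
\limsup_j g_T^j\le g_T,\qquad\limsup_j\Delta^j_T\le\Delta_T,\qquad\limsup_j\Delta^{j*}\le\Delta^*.
\end{align*}
\end{lem}
\noindent\textbf{Proof.}
Let $\underline t$ be the last point of $\{iT/j\}$ not exceeding $t$, and put $Y^j_t=Y_{\underline t}$. Netting purchases against sales only saves money. Hence $X_t^j\ge X_{\underline t}-b\,o_j(Y_T^\uparrow+Y_T^\downarrow)$, where $o_j\to0$ is the modulus of continuity of $P$ at $T/j$. Since $Y^j_T=Y_T$, the claims follow from (A.3) and the continuity of $P$.
\eop

\begin{lem}\label{abel}
Let $\beta_i>0$ be nonincreasing and $q_i,p_i,r_i\ge0$. Suppose that $\sum_{i=l}^{n'}q_i^2\le\sum_{i\ge l}\beta_ip_i+r_l$ for $n\le l\le n'$. Then
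\begin{align*}
\Big(\sum_{i=n}^{n'}q_i\Big)^2\le\Big(\sum_{i=n}^{n'}\beta_i\Big)\Big(\sum_{i\ge n}p_i+\sum_{l=n}^{n'}\frac{r_l}{\beta_l}\Big).
\end{align*}
\end{lem}
\noindent\textbf{Proof.}
Multiply the inequality for $l=n$ by $1/\beta_n$, the others by $1/\beta_l-1/\beta_{l-1}$, and add. This bounds $\sum_{i=n}^{n'}q_i^2/\beta_i$ by the last factor. Now apply the Cauchy--Schwarz inequality.
\eop

\subsection{Doubling and the sunk loss}
A \emph{side} is an adapted right continuous process $\iota_t\in\{1,-1\}$, meaning long or short, with finitely many changes. A \emph{period} is a maximal interval on which it is constant. The \emph{entry price} is $bP_t$ on the long side and $aP_t$ on the short side. The \emph{exit price} is the other end of the spread. In a period starting at $t_0$, define the drawup and the best entry price so far by
\begin{align*}
Z_t=\max_{t_0\le r\le t}\iota_t(R_t-R_r),\qquad
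\pi_t=\begin{cases}b\min_{[t_0,t]}P,&\iota_t=1,\\ a\max_{[t_0,t]}P,&\iota_t=-1.\end{cases}
\end{align*}
The entry price equals $\pi e^{\iota Z}$ and the exit price equals $\pi e^{\iota(Z-\gamma)}$. In particular, $\pi_t$ lies in the spread exactly when $Z_t\le\gamma$.

\begin{lem}\label{doubling}
Let $\sigma$ be a stopping time and $\iota$ a side on $[\sigma,T]$, whose first period starts at $\sigma$. Any strategy can be continued from $\sigma$ so that $\Delta_T\le0$ on $\{\sup_{[\sigma,T]}Z>\gamma\}$, outside an event of arbitrarily small probability.
\end{lem}
\noindent\textbf{Proof.}
Fix $\eps>0$ and divide $[\sigma,T]$ into rounds. A round starting at $t$ ends when the side changes or when $\iota_t(R-R_t)$ leaves $(-\eps,\gamma+\eps)$. It is won if it ends at $\gamma+\eps$. There are finitely many rounds, since $R$ is continuous. Until a round is won, each one starts with $Z=0$, and $Z\le\gamma+2\eps$.

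At the start of a round, close the position and open a new one on side $\iota_t$. A win earns at least $aP_t(1-e^{-\eps})$ per share after costs, so the number of shares can be chosen to make a win clear the debt. After the first win, close the position and stop. This strategy succeeds on $\{\sup Z>\gamma+2\eps\}$. Take $\eps$ small.
\eop

\medskip\noindent For the rest of this section the initial position is $(-w,0)$ with $w\ge1$. Consider a simple strategy, with side $\iota_t=1$ if $Y_t\ge0$ and $\iota_t=-1$ otherwise. Put
\begin{align*}
\tau=\inf\{t\le T:Z_t>\gamma\},\qquad H_t=-(X_t+\pi_tY_t),\qquad Q_t=\pi_t|Y_t|.
\end{align*}
Since $Z$ jumps only to $0$, we have $Z_\tau=\gamma$ on $\{\tau<\infty\}$. We call $H$ the sunk loss, for the following reason.

\begin{lem}\label{sunk}
On $[0,\tau\wedge T]$ the process $H$ is nondecreasing, and $w\le H\le\Delta$.
\end{lem}
\noindent\textbf{Proof.}
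On this interval $\pi_t$ and $\pi_{t-}$ lie in the spread, so $H\le\Delta$. Between trades, $\d H=-Y\d\pi\ge0$. At time $0$ and at trades within a period, use (\ref{fact}). A trade that changes the side splits into closing the old position and opening the new one. Apply (\ref{fact}) to these with $\pi_{t-}$ and $\pi_t$ respectively, noting that $Y=0$ in between.
\eop

\medskip\noindent For integers $n\ge n_0=\lfloor\log w\rfloor$, define
\begin{align*}
\sigma_n=\inf\{t\le\tau\wedge T:Z_t=0,\ H_t\ge e^n\},\qquad\nu=\max\{n:\sigma_n<\infty\}.
\end{align*}
Then $\sigma_{n_0}=0$ and $e^\nu\le H_{\tau\wedge T}\le\Delta^*$. By right continuity, $Z_{\sigma_n}=0$ on $\{\nu\ge n\}$.

\begin{lem}\label{miss}
Fix $k$ and put $q_n=\P(\tau<\theta_k,\ \nu=n)$. With constants independent of $n$ and $w$,
\begin{align*}
\P\big(\tau<\infty,\ \nu=n,\ \Delta_T\ge w/2,\ |\log N_T|\le C\big)\ge c\,q_n^2.
\end{align*}
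\end{lem}
\noindent\textbf{Proof.}
We first prove that for $0<\delta\le\delta_0=\min\{1,\gamma\}/64$,
\begin{align}
\P(\tau<\theta_k,\ \nu=n,\ H_\tau\le\delta Q_\tau)\le C_1\delta.\label{gap}
\end{align}
Work on this event, and let $t_0$ be the last zero of $Z$ before $\tau$. On $[t_0,\tau]$ the side and $\pi$ are constant, and a trade that increases $Q$ by $z$ increases $H$ by $|e^{\iota Z}-1|z\ge(1-e^{-Z})z$. There must be a time in $[t_0,\tau]$ with $Z\le4\delta$ and $Q\ge Q_\tau/2$. Otherwise $Q_{t_0}<Q_\tau/2$, and trades made while $Z>4\delta$ increase $Q$ by at least $Q_\tau/2$ in total. As $1-e^{-4\delta}\ge2\delta$, this would give $H_\tau\ge w+\delta Q_\tau$.

Since $Q_\tau\ge e^n/\delta$, it follows that the stopping time
\begin{align*}
\varsigma=\inf\{t\le T:Z_t\le4\delta,\ Q_t\ge e^n/(2\delta)\}
\end{align*}
satisfies $\varsigma\le\tau$. Put $\iota=\iota_\varsigma$ and $V=\iota(R-R_\varsigma)$. Let $t_1$ be the first time after $\varsigma$ at which the side changes or $V$ leaves $(-16\delta,\gamma/2)$. Up to $t_1$ we have $Z\le\gamma/2+16\delta<\gamma$, so $t_1<\tau$.

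Suppose that $V_{t_1}\ne\gamma/2$. Then $Z_{t_1}=0$. The price $\pi'=\pi_\varsigma e^{\iota(Z_\varsigma-16\delta)}$ is the entry price corresponding to $V=-16\delta$, and it lies in the spread throughout $[\varsigma,t_1]$. Moreover,
\begin{align*}
-(X_\varsigma+\pi'Y_\varsigma)\ge H_\varsigma+(1-e^{-12\delta})Q_\varsigma\ge6\delta Q_\varsigma\ge3e^n.
\end{align*}
By (\ref{fact}) this bound persists up to $t_1$. If the side does not change at $t_1$, then $\pi_{t_1}=\pi'$. If it does, then $-X\ge3e^n$ when the old position has been closed. In both cases $H_{t_1}\ge3e^n$, so $\sigma_{n+1}\le t_1$, contrary to $\nu=n$. Hence $V_{t_1}=\gamma/2$, and (\ref{gap}) follows from (\ref{up}).

\medskip\noindent We may assume $q_n>0$ and $C_1\ge1/\delta_0$. Take $\delta=q_n/(2C_1)$. The event $\{\tau<\theta_k,\ \nu=n,\ H_\tau>\delta Q_\tau\}$ belongs to $\F_\tau$ and has probability at least $q_n/2$. Apply (\ref{low}) at time $\tau$, with sign $\iota_\tau$ and with $\delta/4$. Since $\pi_\tau$ is the exit price at $\tau$, the price $\pi_\tau e^{\iota_\tau\delta/4}$ stays in the spread until $T$ on the event in (\ref{low}). By (\ref{fact}) we then have
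\begin{align*}
\Delta_T\ge H_\tau-(e^{\delta/4}-1)Q_\tau\ge H_\tau/2\ge w/2.
\end{align*}
This happens with probability at least $c\delta q_n$.
\eop

\subsection{A necessary condition for existence}
\begin{theo}\label{nonexistence}
Assume \textnormal{(A.1)--(A.3)} and $I(f)<\infty$. There are $w_0,\kappa>0$ with the following property. For all $w\ge w_0$ and $L>0$ there is $\eta>0$ such that any control started from $(-w,0)$ with $\P(\Delta^*>L)<\kappa$ can be improved by at least $\eta$ by changing $\xi$ alone. In particular, there is no optimal control from $(-w,0)$.
\end{theo}
\noindent\textbf{Proof.}
Put $\omega_i=\omega(e^i)$. This sequence is positive and decreasing, and it is summable because $I(f)<\infty$. Let $\kappa=c_0/5$, and choose $k$ with $\P(\theta_k<\infty)\le\kappa$ for all controls. Fix the probability space and $\mu$, and let $g_*=\inf_\xi\E g_T$. Consider first a simple strategy with $\E g_T\le g_*+2\eta$.

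For $l\ge n_0$, switch at $\sigma_l$ to the strategy of Lemma \ref{doubling}, using the side of the given strategy. Restarting a period at $\sigma_l$ does not change $Z$, because $Z_{\sigma_l}=0$. Hence $g_*\le\E(g_T;\nu<l)+\P(\nu\ge l,\tau=\infty)$, and so
\begin{align*}
\E(g_T;\ \nu\ge l,\ \tau<\infty)\le\E(1-g_T;\ \nu\ge l,\ \tau=\infty)+2\eta.
\end{align*}
If $w_0$ is large, then $g_T\ge1/2$ on the events of Lemma \ref{miss}. On $\{\tau=\infty\}$ we have $\Delta_T\ge e^\nu$. With $p_i=\E(\Xi;\nu=i)$, inequality (\ref{tail}) therefore gives
\begin{align*}
c\sum_{i\ge l}q_i^2\le\sum_{i\ge l}\omega_ip_i+2\eta,\qquad l\ge n_0.
\end{align*}
Choose $n_1\ge n_0$ with $e^{n_1}\ge L+1$, and then $\eta\le\kappa/2$ with $\eta\sum_{l=n_0}^{n_1}1/\omega_l\le1$. Since $\sum p_i=\E\,\Xi\le C$, Lemma \ref{abel} yields
\begin{align}
\P(\tau<\theta_k,\ \nu\le n_1)\le C\Big(\sum_{i\ge n_0}\omega_i\Big)^{1/2}\le\kappa,\label{few}
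\end{align}
provided that $w_0$ is large. This choice of $w_0$ does not depend on $L$.

\medskip\noindent On the other hand, Lemma \ref{doubling} with $\sigma=0$ and $\iota\equiv1$ gives $g_*\le1-\P(R_T>\gamma)\le1-5\kappa$. By (\ref{tail}), $\E g_T\ge\P(\tau=\infty)-\omega(w)\E\,\Xi$, and the last term is at most $\kappa$ for large $w_0$. Thus $\P(\tau<\infty)\ge3\kappa$. Together with (\ref{few}) this gives
\begin{align*}
\P(\Delta^*\ge L+1)\ge\P(\nu>n_1)\ge\kappa.
\end{align*}
Now let $\xi$ be any strategy with $\E g_T<g_*+2\eta$. The last bound applies to the strategies $\xi^j$ of Lemma \ref{simple} for large $j$, and Fatou's lemma gives $\P(\Delta^*>L)\ge\kappa$. This proves the first assertion. An optimal control would satisfy $\P(\Delta^*>L)\ge\kappa$ for every $L$, which is impossible since $\Delta^*<\infty$.
\eop

\section{Existence of an optimal control}\label{secex}
In this section we add the following assumption, which holds in the Black--Scholes market.
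\begin{itemize}
\item[(A.4)] $U$ is a single point, and $m_t=m$ and $|s_t|=s$ are constant.
\end{itemize}
Then $R_t=mt+sW_t$ for a Brownian motion $W$. Let $\Phi(t)$ be the probability that $r\mapsto|m|r+sW_r$ rises more than $\gamma$ above its running minimum within time $T-t$. Put $\eps_*=\min\{1,\gamma/2\}$. We shall prove that minimizing sequences are tight when $I(f)=\infty$, by showing that a slower form of doubling is then better than an arbitrarily fast one.

\subsection{Preliminary results}
\begin{lem}\label{bm}
Let $V_t=|m|t+sW_t$, $0<\eps\le\eps_*$ and $r\le T$. Stop $V$ at time $r$ or on hitting $-\eps$. The probability that its maximum lies in $[\gamma-\eps,\gamma+\eps)$ is at most $C\eps^2$.
\end{lem}
\noindent\textbf{Proof.}
Consider the time at which $V$ leaves $(-\eps,\gamma-\eps)$ through the upper end. By Girsanov's theorem and the method of images \cite[Section 2.8]{KS}, its density on $(0,T]$ is at most
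\begin{align*}
C\sum_{j\ge0}\big[\chi_t((2j+1)\gamma-\eps)-\chi_t((2j+1)\gamma+\eps)\big],\qquad\chi_t(z)=zt^{-3/2}e^{-z^2/(2s^2t)}.
\end{align*}
By the mean value theorem this is at most $C\eps$, uniformly in $t\le T$. After such an exit at time $t<r$, the probability of not rising by $2\eps$ before time $r$ and before falling by $\gamma$ is at most $C\eps/\sqrt{r-t}$. Integrate over $t$.
\eop

\begin{lem}\label{upper}
Let $\zeta$ be a stopping time, $0<\eps\le\eps_*$ and $v>0$. Let $\iota$ be the side of $Y_\zeta$, and let $\pi$ be $e^{-\iota\eps}$ times the entry price at $\zeta$. On $\{\zeta<\infty,\ -(X_\zeta+\pi Y_\zeta)\ge v\}$, every strategy satisfies
\begin{align*}
\P(\Delta_T<v\,|\,\F_\zeta)\le\Phi(\zeta)+C\eps^2.
\end{align*}
\end{lem}
\noindent\textbf{Proof.}
By the construction of Lemma \ref{simple} on $[\zeta,T]$ and Fatou's lemma, we may assume that the strategy is simple after $\zeta$. Define $\pi_t,Z_t,H_t$ on $[\zeta,T]$ as before, except that the running best price of the first period starts from $\pi$. Thus $Z_\zeta=\eps$. The proof of Lemma \ref{sunk} shows that $\Delta_T\ge v$ unless $Z$ exceeds $\gamma$.

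Given $\F_\zeta$, the process $V_t=|m|(t-\zeta)+s\int_\zeta^t\iota_{r-}\d W_r$ is a Brownian motion with drift, and its increments dominate those of $\int\iota_{r-}\d R_r$. Hence
\begin{align*}
Z_t\le\max\Big\{\eps+V_t,\ \max_{\zeta\le r\le t}(V_t-V_r)\Big\}.
\end{align*}
The second entry exceeds $\gamma$ at some time with probability $\Phi(\zeta)$. If only the first does, then $V$ passes $\gamma-\eps$ before hitting $-\eps$ and never exceeds $\gamma$. Lemma \ref{bm} bounds the probability of this.
\eop

\medskip\noindent We now describe doubling at a finite speed. Let $\iota=1$ if $m\ge0$ and $\iota=-1$ otherwise. Given a stopping time $\zeta$, put $V=\iota(R-R_\zeta)$, and let $\bar\tau$ be the first time that $V$ is more than $\gamma$ above its running minimum. Then $\P(\bar\tau<\infty\,|\,\F_\zeta)=\Phi(\zeta)$. Take $\eps_0,\dots,\eps_l\in(0,\eps_*]$ with $\eps_{i+1}\le2\eps_i$, and let $t_i$ be the first time that $V=-(\eps_0+\dots+\eps_{i-1})$. Round $i$ runs from $t_i$ to $t_{i+1}\wedge T$. It is won if $V-V_{t_i}$ reaches $\gamma+\eps_i$ during the round.

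\begin{lem}\label{rounds}
From a position at $\zeta$ with $\Delta\le v$, where $v>0$, there is a strategy that has $\Delta\le Cv6^i/\eps_i$ in round $i$ and stops, solvent, at the first win. Moreover,
\begin{align*}
\P(\bar\tau<t_{l+1},\text{ no round is won}\,|\,\F_\zeta)\le C\sum_{i=0}^l\eps_i^2\,\P(t_i<\infty\,|\,\F_\zeta).
\end{align*}
\end{lem}
\noindent\textbf{Proof.}
Close the position at $\zeta$. Let $\pi_i$ be the entry price at $t_i$, and in round $i$ hold $Y=\iota Q_i/\pi_i$, where $Q_i=2v6^i/\eps_i$. Since $Q_{i+1}\ge3Q_i$ and $\pi_{i+1}\le e\pi_i$, each new round increases $|Y|$. The trade at $t_i$ is therefore made at the price $\pi_i$ and leaves $H_i=-(X+\pi_iY)$ unchanged. We have $H_0\le v$ and $H_{i+1}\le H_i+2\eps_iQ_i$, so $H_i\le v6^i$.

During round $i$, $\Delta\le H_i+CQ_i$. At a win the exit price is $\pi_ie^{\iota\eps_i}$, so $\Delta\le H_i-\eps_iQ_i/2\le0$, and we close the position. Finally, if $\bar\tau\in[t_i,t_{i+1})$ and round $i$ is not won, then the maximum of $V-V_{t_i}$ in that round lies in $[\gamma-\eps_i,\gamma+\eps_i)$. Apply Lemma \ref{bm} at $t_i$.
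\eop

\subsection{A sufficient condition for existence}
\begin{theo}\label{existence}
Under \textnormal{(A.1)--(A.4)}, an optimal control exists from every initial position in $\mathbb R^2$ if and only if $I(f)=\infty$.
\end{theo}
\noindent\textbf{Proof.}
Necessity is Theorem \ref{nonexistence}. Assume $I(f)=\infty$ and fix the initial position, on which constants may now depend. Take a minimizing sequence whose $j$th member is within $\eta_j\to0$ of the infimum. We usually omit the index $j$. We may assume that each strategy closes its position and stops as soon as $\Delta\le0$. Put
\begin{align*}
\Sigma=\sup_{t\le T}\big(P_t|Y_t|+\Delta_t^+\big).
\end{align*}
In Steps 1--4 we show that $(\Sigma^j)$ is tight. Suppose not. Along a subsequence, $\P(\Sigma^j>j)\ge3\kappa$ for some $\kappa>0$. Fix $k$ with $\P(\theta_k<\infty)\le\kappa$.

\medskip\noindent\emph{Step 1: a time at which to intervene.} Let $A^a=X+aPY$, $A^b=X+bPY$ and $\Gamma=A^a\vee A^b$. Then $\Delta=-(A^a\wedge A^b)$, $\Gamma+\Delta=(b-a)P|Y|$, and
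\begin{align}
\d A^a=aY\d P-(b-a)P\,\d Y^\uparrow,\qquad\d A^b=bY\d P-(b-a)P\,\d Y^\downarrow.\label{AB}
\end{align}
For a large integer $n$, put $L=e^n$ and
\begin{align*}
\zeta=\inf\{t\le T:\Delta_t\ge L(1\vee\Gamma_t)\}.
\end{align*}
Let $A$ be either $A^a$ or $A^b$. If $t<\zeta$, $0<A_t<1$ and $Y_t\ne0$, then $\Delta_t>0$, so $A_t=\Gamma_t$ and $P_t|Y_t|\le CL$. Take a convex nondecreasing $C^2$ function $F(z)\ge z^+$ with $F''=0$ outside $(0,1)$. Let $\Q$ be the measure that removes the constant drift of $\d P/P$. By (\ref{AB}) and It\^o's formula, $F(A_{t\wedge\zeta})+CL^2(T-t)$ is a nonnegative $\Q$-supermartingale. Hence $\Q(\sup_{t<\zeta}\Gamma_t>L^3)\le C/L$, and the same event has $\P$-probability at most $CL^{-1/2}$.

Outside this event, either $\zeta=\infty$ and $\Sigma\le CL^4$, or $\zeta<\infty$ and $\Delta_{\zeta-}\le L^4$. So for all large $n$ and all $j\ge j(n)$, the event
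\begin{align*}
E=\{\zeta<\theta_k,\ \Delta_{\zeta-}\le e^{4n}\}\in\F_\zeta
\end{align*}
has probability at least $\kappa$.

\medskip\noindent\emph{Step 2: the gain of the given strategy.} At $\zeta$ we have $\Delta\ge L$ and $\Gamma\le\Delta/L$. The affine function $\pi\mapsto-(X_\zeta+\pi Y_\zeta)$ equals $-\Gamma$ at the entry price and $\Delta$ at the exit price. With $\eps=CL^{-1/2}$, the price in Lemma \ref{upper} lies at least a fraction $2L^{-1/2}$ of the way from the first to the second. There the function is at least $\Delta(2L^{-1/2}-L^{-1})\ge\sqrt L$. Put
\begin{align*}
\beta_i=\omega(e^{i/2})=1-f(e^{i/4})+e^{-i/4},\qquad p_i^j=\E\big(\Xi;\ e^{i/2}\le\Delta_T<e^{(i+1)/2}\big).
\end{align*}
Lemma \ref{upper} with $v=\sqrt L$, together with (\ref{tail}), gives
\begin{align}
\E(1-g_T;E)\le\E(\Phi(\zeta);E)+Ce^{-n}+\sum_{i\ge n}\beta_ip_i^j.\label{given}
\end{align}

\medskip\noindent\emph{Step 3: a competitor.} Put $\alpha_i=1-f(e^{6i})$. Since $I(f)=\infty$, we have $\sum\alpha_i=\infty$. Let $n'$ be the least index with $\sum_{i=n}^{n'}\alpha_i\ge1$. This sum is at most $2$. Set $\eps_i=\vartheta\alpha_i+e^{-i}$, where $0<\vartheta\le\eps_*/4$ is chosen below. For large $n$, $\sum_{i=n}^{n'}\eps_i\le\eps_*$.

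On $E$, cancel the trade at $\zeta$ and use Lemma \ref{rounds} with $v=e^{4n}$, numbering the rounds $n,\dots,n'$. The debt in round $i$ is at most $Ce^{4n}6^{i-n}e^i\le Ce^{5i}$. If $t_{n'+1}$ is reached without a win, continue by Lemma \ref{doubling} on the same side, with error probability at most $e^{-n}$. Let $\tilde g_T$ be the resulting terminal cost. Then $\tilde g_T=0$ on $E\cap\{\bar\tau<\infty\}$, outside an event of probability at most $C\P(E)\sum\eps_i^2+e^{-n}$.

For $n\le i\le n'$, consider the increasing events
\begin{align*}
G_i=\Big\{-\tfrac12(\eps_n+\dots+\eps_i)\le V\le\tfrac\gamma2\text{ on }[\zeta,T],\ |\log N_T|\le C\Big\}.
\end{align*}
By (\ref{low}) with the opposite sign, $\P(G_i\,|\,\F_\zeta)\ge c(\eps_n+\dots+\eps_i)$ on $E$. On $E\cap G_i$ we have $\bar\tau=t_{i+1}=\infty$. For large $n$ the competitor therefore ends there with $D\le e^{6i}$, so that $1-\tilde g_T\ge\alpha_i$. As $\alpha_i$ is nonincreasing, summation by parts gives
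\begin{align*}
\E(1-\tilde g_T;\ E,\ \bar\tau=\infty)\ge c\,\P(E)\sum_{i=n}^{n'}\alpha_i\eps_i.
\end{align*}
The gain is linear in $\vartheta$ and the loss is quadratic. For a small $\vartheta$, independent of $n$ and $j$, we thus obtain
\begin{align}
\E(1-\tilde g_T;E)\ge\E(\Phi(\zeta);E)+c\kappa\sum_{i=n}^{n'}\alpha_i^2-Ce^{-n}.\label{competitor}
\end{align}

\medskip\noindent\emph{Step 4: the contradiction.} The left side of (\ref{competitor}) exceeds that of (\ref{given}) by at most $\eta_j$. Along a further subsequence, $p_i^j\to p_i$ for every $i$, and $\sum p_i\le C$. Since $\beta_i\to0$ and $\sum_ip_i^j\le C$, we may let $j\to\infty$ to get
\begin{align}
c\kappa\sum_{i=n}^{n'}\alpha_i^2\le\sum_{i\ge n}\beta_ip_i+Ce^{-n}\qquad\text{for all large }n.\label{limit}
\end{align}
The map $n\mapsto n'$ is nondecreasing, so (\ref{limit}) supplies the hypothesis of Lemma \ref{abel} on $[n,n']$. Using $\beta_l\ge e^{-l/4}$, we find
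\begin{align*}
c\kappa\le\Big(\sum_{i=n}^{n'}\beta_i\Big)\Big(\sum_{i\ge n}p_i+Ce^{-3n/4}\Big).
\end{align*}
Therefore $\sum_{i=n}^{n'}\beta_i\to\infty$ as $n\to\infty$, whereas $\sum_{i=n}^{n'}\alpha_i\le2$. Cutting the large integers into consecutive blocks $[n,n']$, we see that $\sum_{i\le l}\beta_i/\sum_{i\le l}\alpha_i$ is unbounded in $l$. But $1-f(e^{i/4})\le\alpha_{\lfloor i/24\rfloor}$, so $\sum_{i\le l}\beta_i\le C+24\sum_{i\le l}\alpha_i$. This contradiction proves that $(\Sigma^j)$ is tight.

\medskip\noindent\emph{Step 5: passage to the limit.} The rest is the usual weak convergence argument, as in \cite{HS,CR}. Since $\Sigma$ is tight, so is $\int_0^TY\d P=\int_0^TPY\,\d P/P$. By (\ref{AB}) and $A_T^a,A_T^b\ge-\Sigma$, so is $Y_T^\uparrow+Y_T^\downarrow$. Hence $(B,N,S,\d Y^\uparrow,\d Y^\downarrow)$ converges in law along a subsequence, with the uniform topology for paths and the weak topology for finite measures on $[0,T]$.

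The law of $(B,N,S)$ does not depend on $j$, so in the limit $N$ and $S$ are the same adapted functionals of $B$. The increments of $B$ after a time $t'$ are independent of its past together with the integrals, against $\d Y^\uparrow$ and $\d Y^\downarrow$, of continuous functions vanishing after $t'$. This property passes to the limit. Letting $t'\downarrow t$ shows that $B$ is a Brownian motion for the usual augmentation of the filtration generated by the limit. So the limit defines a control, with $\d\xi^x=S\d Y^\downarrow$ and $\d\xi^y=bS\d Y^\uparrow$. By (\ref{units}), $g_T$ is a bounded continuous function of $(N,S,\d Y^\uparrow,\d Y^\downarrow)$ on positive paths $N,S$. The running cost is constant under (A.4). The limit is therefore optimal.
\eop

\begin{remark}
The optimal control may use more randomness than $B$, and we do not claim that $\xi_T$ has finite moments. We also leave open whether $I(f)=\infty$ suffices without \textnormal{(A.4)}.
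\end{remark}

\section{A financial application}\label{example}
\subsection{Investment and consumption with a bond portfolio}
We return to the market of \cite[Section 5]{A}. Let $B=(B^x,B^y)$ and $u=(u_1,u_2)$, where $u_1$ is a time to maturity and $u_2$ a consumption rate. The coefficients are
\begin{align*}
\phi_t(u)=r_t^0-v(u_1)\Theta_t-u_2,\quad\psi_t(u)=(v(u_1),0),\quad\lambda_t=\lambda,\quad\rho_t=(0,\rho),
\end{align*}
and $-h$ is the discounted utility of consumption. In the Ho--Lee model $v(u_1)=-\sigma u_1$, and in the Hull--White model $v(u_1)=\sigma(e^{-\alpha u_1}-1)/\alpha$.

\medskip\noindent Suppose that $\rho\ne0$, and that the market price of risk $\Theta$ and the initial forward curve are bounded. The short rate $r^0_t$ is then a bounded process plus $\sigma B^x_t$ or $\sigma\int_0^te^{-\alpha(t-r)}\d B_r^x$, respectively. Integration by parts gives (A.1), and (A.2) holds because $|\rho_t-\psi_t(q)|\ge|\rho|$. Take the terminal cost
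\begin{align*}
g(x,y)=1-\exp\big(-\mathrm{dist}((x,y),\mathcal K)^2\big).
\end{align*}
It is bounded and has a bounded Lipschitz gradient, as required in \cite{A}, and $I(f)<\infty$. By Theorem \ref{nonexistence} and Remark \ref{classes}, this investment and consumption problem has no optimal control from a large initial debt. Since the improvement changes only $\xi$, the same is true if one allows only strict controls or only the Brownian filtration. Thus the existence theorem of \cite{A} does not extend to this example.

\medskip\noindent Suppose instead that the time to maturity, the consumption rate and $\Theta$ are fixed constants, and that the stock earns a constant premium $\lambda_t-r_t^0$. Then (A.4) holds although the short rate is random, and Theorem \ref{existence} applies.

\subsection{The value of a credit line}
Start from $(-1,0)$. For $L\in[2,\infty]$, let $\Pi(L)$ be the supremum of $\P(\Delta_T\le0)$ over all controls with $\Delta^*\le L$ a.s. For comparison, if $P$ is a driftless geometric Brownian motion and there are no transaction costs, the corresponding value is $1-1/L$.

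\begin{theo}\label{credit}
Under \textnormal{(A.1)--(A.2)} we have $0<\Pi(\infty)<1$ and
\begin{align*}
\Pi(\infty)-\Pi(L)\ge\frac c{\log L},\qquad 2\le L<\infty.
\end{align*}
If \textnormal{(A.4)} also holds, then $\Pi(\infty)-\Pi(L)\le C/\log L$, and
\begin{align*}
\Pi(\infty)=\P\Big(\max_{0\le r\le t\le T}\big(|m|(t-r)+s(W_t-W_r)\big)>\gamma\Big).
\end{align*}
\end{theo}
\noindent\textbf{Proof.}
Lemma \ref{doubling} gives $\Pi(\infty)\ge c_0$, and also $\Pi(\infty)\ge\P(\tau<\infty)$ for every simple strategy. If $|R|\le\gamma/2$ on $[0,T]$, then $\sqrt{ab}$ stays in the spread and $\Delta_T\ge1$. By (\ref{low}), $\Pi(\infty)<1$.

\medskip\noindent Choose $k$ with $\P(\theta_k<\infty)\le\Pi(\infty)/8$. Take a control with $\Delta^*\le L$. For large $j$, its approximations from Lemma \ref{simple} satisfy $\P(\Delta^{j*}>2L)\le\Pi(\infty)/8$. For each of them, Lemmas \ref{sunk} and \ref{miss} give
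\begin{align*}
\P(\Delta_T^j<1/2)\le\P(\tau<\infty)-c\sum_{n\ge0}q_n^2.
\end{align*}
Either $\P(\tau<\infty)\le\Pi(\infty)/2$, or $\sum_{0\le n\le\log(2L)}q_n\ge\Pi(\infty)/4$. In the second case $\sum q_n^2\ge c/\log L$ by the Cauchy--Schwarz inequality. In both cases the right side is at most $\Pi(\infty)-c/\log L$. By Fatou's lemma, so is $\P(\Delta_T\le0)$.

\medskip\noindent Assume (A.4). Lemma \ref{upper} with $\zeta=0$, $v=1$ and $\eps\to0$ gives $\Pi(\infty)\le\Phi(0)$. Conversely, use Lemma \ref{rounds} with $\zeta=0$, $v=1$ and rounds arranged in blocks $l=0,\dots,n$. Block $l$ consists of $2^{n-l}$ rounds with $\eps=\eps_*2^{l-n}$. Close the position after the last round. Each block corresponds to a fall of $V$ by $\eps_*$, so the probability of completing $l$ blocks is at most $Ce^{-cl^2}$. The probability of success is therefore at least
\begin{align*}
\Phi(0)-Ce^{-cn^2}-C\sum_{l=0}^ne^{-cl^2}2^{l-n}\ge\Phi(0)-C2^{-n}.
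\end{align*}
There are fewer than $2^{n+1}$ rounds, so $\Delta^*\le\exp(C2^n)$. Choosing the largest $n$ allowed by $L$ gives $\Pi(L)\ge\Phi(0)-C/\log L$ for large $L$, and hence for all $L\ge2$ after enlarging $C$. In particular, $\Pi(\infty)=\Phi(0)$.
\eop

\end{document}
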